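# Splitting Horn Cardinality Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ordinary Horn rule can be split into rules with two antecedents without weakening its linear relaxation. We ask whether the rule "if at least $k$ of $A_1,\ldots,A_m$ are true, then $B$ is true" can likewise be split into shorter Horn cardinality rules, each represented by its convex hull. For $1<k<m$ it cannot, however many variables are added. If the short rules have at most $w$ antecedents and $k\le (m+1)/2$, the least possible loss of tightness is $k^{\log_2(w/(w-1))}$, up to an absolute constant factor. For fixed $w$, polynomially many rules attain this order. For larger $k$ we determine the loss to within a logarithmic factor.

## 1 Introduction

A rule base is usually placed in an integer programming model one rule at a time, and a long rule is often broken into short ones by naming intermediate conclusions. For ordinary Horn rules this costs nothing. The rule

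> If $A_1$, $A_2$ and $A_3$ are true, then $B$ is true.

can be replaced by

> If $A_1$ and $A_2$ are true, then $C$ is true. If $C$ and $A_3$ are true, then $B$ is true.

The new rules are again Horn, and their inequalities add up to the inequality of the old rule.

Hooker and Yan [8] studied Horn cardinality rules, which require only $k$ of their $m$ antecedents. They described the convex hull of one such rule. They also showed that systems of these rules, like ordinary Horn systems, can be decided by chaining or by linear programming. We wish to know whether the splitting property carries over as well. If it does not, how much of the convex hull can be recovered from short rules?

The property fails for every $k$ strictly between $1$ and $m$, even if the new rules may have $m-1$ antecedents. We measure the failure by the *loss*, the factor by which the facets of the original rule must be weakened before the new rules imply them. Suppose the new rules have at most $w\ge2$ antecedents, and let

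$$\theta=\log_2\frac{w}{w-1}.$$

For $k\le(m+1)/2$ we show that the least loss lies between $k^\theta/2$ and $160\,k^\theta$. Thus ordinary Horn rules lose a factor of order $k$, and admitting the rule "two out of three" reduces this to $k^{0.584\ldots}$. A bounded loss is possible exactly when $w$ is at least of order $\log k$. The lower bound allows any number of new variables and rules, including circular ones. Yet for fixed $w$ its order is attained by an acyclic system of polynomial size.

There are several related lines of work. Yan and Hooker [14] and Balas *et al.* [3] extended the convex hull description to more general cardinality rules. Eén and Sörensson [6] and Krapivin *et al.* [10], among others, gave short clausal encodings of cardinality constraints, which are judged by size and unit propagation. Dey *et al.* [5] showed that sparse inequalities can become much stronger when variables are added, but their inequalities need not come from Horn rules. Jukna and Seiwert [9] studied approximation by $(\min,+)$ circuits, which correspond to our acyclic systems with $w=2$. For $w=2$ our lower bound is an instance of the familiar gap between integral and fractional covers (see Lovász [11]). The closest work in method is that of Bangachev and Weinberg [4], who classified set functions by the complexity of the covering inequalities they satisfy and proved the resulting hierarchy strict. Their separating example, combined with Lemma 1 below, gives the case $k=2$ of our Theorem 1. We know of no earlier treatment of the splitting question.

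Section 2 defines splittings and their loss. Section 3 proves the lower bounds, and Section 4 the upper bound. Section 5 reduces the number of rules to a polynomial. Section 6 shows that the loss disappears if rules may be convexified in pairs, and Section 7 lists what remains open.

## 2 Splittings of Horn Cardinality Rules

We write a Horn cardinality rule as

$$(x_1,\ldots,x_m)_k\Rightarrow y, \tag{1}$$

where $1\le k\le m$. Its *length* is $m$ and its *threshold* is $k$. Throughout, the variables of a rule are distinct and unnegated. Put

$$q=m-k+1,\qquad \kappa=\min\{k,q\}.$$

Thus $y$ can be false only if at least $q$ antecedents are false.

Let $[m]=\{1,\ldots,m\}$. Write $\bar z=1-z$ for any variable $z$, and $\bar x(I)=\sum_{i\in I}\bar x_i$. By Theorems 2–4 of [8], the convex hull of the 0-1 solutions of (1) consists of the points of the unit cube that satisfy

$$(|I|-k+1)\,\bar y\le\bar x(I)\qquad\text{for all } I\subseteq[m],\ |I|\ge k. \tag{2}$$

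A *system* $\Sigma$ is a finite set of Horn cardinality rules in which some variables may also be fixed at 0 or 1. This provides for facts and for rules without a consequent. The *relaxation* $P(\Sigma)$ is obtained by replacing each rule by its convex hull. We say that $\Sigma$ *implies* an inequality if the inequality holds on $P(\Sigma)$.

A system is a *splitting* of (1) if a 0-1 point $(x,y)$ extends to a 0-1 solution of the system exactly when it satisfies (1). The *loss* of a splitting is the least $\gamma$ for which it implies

$$(|I|-k+1)\,\bar y\le\gamma\,\bar x(I) \tag{3}$$

for all $I\subseteq[m]$ with $|I|\ge k$. The loss is 1 precisely when $P(\Sigma)$ projects onto the convex hull of (1). Denote by $\gamma_w(m,k)$ the infimum of the loss over all splittings whose rules have length at most $w$.

The loss bounds an integrality gap. Fix $y=0$ and minimize a nonnegative cost of making antecedents false. Applying (3) to $I=\{i:\gamma\bar x_i<1\}$, when this set has at least $k$ elements, shows that $\sum_i\min\{1,\gamma\bar x_i\}\ge q$. The same is obvious when it has fewer. Hence the linear programming bound is at least $1/\gamma$ times the optimum. Our lower bounds will already appear in this problem with unit costs.

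Two cases are trivial. If $k=1$, the rules $x_i\Rightarrow y$ have loss 1. If $k=m$, so does a chain of rules of length two. We may therefore use ordinary Horn rules of any length in our constructions.

As an example, take $m=9$ and $k=4$. The convex hull has the facet $\bar x([9])\ge6\bar y$. The 126 ordinary Horn rules of the conjunctive normal form give, by averaging, $\bar x([9])\ge\frac94\bar y$. If we add

$$(x_1,x_2,x_3)_2\Rightarrow z_1,\quad (x_4,x_5,x_6)_2\Rightarrow z_2,\quad (x_7,x_8,x_9)_2\Rightarrow z_3,\quad (z_1,z_2,z_3)_2\Rightarrow y,$$

we obtain $\bar x([9])\ge4\bar y$. Theorem 2 will show that $\frac94$ and $4$ are the best possible coefficients for $w=2$ and $w=3$.

## 3 Lower Bounds on the Loss

We must find a bad fractional point without knowing what the added variables mean. We do so by assigning each variable a value that depends only on the set of solutions in which it is false.

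Let $\Omega$ be a nonempty family of $q$-element subsets of $[m]$, and let $\Omega_i=\{\omega\in\Omega:i\in\omega\}$. Subfamilies $B_1,\ldots,B_n$, not necessarily distinct, form an *$(n,s)$-cover* of $B\subseteq\Omega$ if every member of $B$ belongs to at least $s$ of them. Here $1\le s\le n$. A function $\nu$ on the subfamilies of $\Omega$ *respects* the cover if

$$s\,\nu(B)\le\nu(B_1)+\cdots+\nu(B_n). \tag{4}$$

**Lemma 1** *Let $\Sigma$ be a splitting of (1), and let $\nu$ be nondecreasing with $\nu(\emptyset)=0<\nu(\Omega)$. Suppose $\nu$ respects all $(n,n-r+1)$-covers whenever $\Sigma$ has a rule of threshold $r\le n$ and length at least $n$. Then $P(\Sigma)$ contains a point with $y=0$ and $\bar x_i=\nu(\Omega_i)/\nu(\Omega)$ for all $i$.*

Proof: For $\omega\in\Omega$, set $y=0$ and make exactly the antecedents in $\omega$ false. This satisfies (1), so we can choose an extension to a 0-1 solution of $\Sigma$. For each variable $z$, let $F(z)$ be the family of those $\omega$ whose chosen solution has $z=0$. Define a point of the unit cube by

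$$\bar z=\nu(F(z))/\nu(\Omega).$$

Since $F(y)=\Omega$ and $F(x_i)=\Omega_i$, it has the stated coordinates. Fixed variables receive their fixed values.

Consider a rule with threshold $r$ and consequent $z_0$, and any $n\ge r$ of its antecedents $z_1,\ldots,z_n$. In a solution with $z_0=0$, at least $n-r+1$ of these are false. So $F(z_1),\ldots,F(z_n)$ form an $(n,n-r+1)$-cover of $F(z_0)$. Then (4) is the corresponding inequality (2) of this rule. □

We first show that no saving in length is free.

**Theorem 1** *Let $1<k<m$. No splitting of (1) into rules of length less than $m$ implies $q\bar y\le\bar x([m])$. In particular, every such splitting has loss greater than 1.*

Proof: Here $2\le q\le m-1$. Let $\Omega$ consist of all $q$-element subsets of $[m]$. Writing $a(\omega)=\sum_{i\in\omega}a_i$, define

$$\tau^*(B)=\min\Big\{\sum_i a_i:\ a\ge0,\ a(\omega)\ge1\text{ for all }\omega\in B\Big\}.$$

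This function respects every cover, since the sum of optimal vectors for $B_1,\ldots,B_n$, divided by $s$, is feasible for $B$. Averaging $a(\omega)$ over $\Omega$ gives

$$\tau^*(B)\ge\frac mq\cdot\frac{|B|}{|\Omega|}. \tag{5}$$

It follows that $\tau^*(\Omega_i)=1$ and $\tau^*(\Omega)=m/q$.

We claim that equality holds in (5) only for $\emptyset$, $\Omega$ and the $\Omega_i$. Equality requires an optimal $a$ to have $a(\omega)=1$ on $B$ and $a(\omega)=0$ elsewhere. Every difference $a_i-a_j$ is a difference of two values $a(\omega)$, and so it is $0$ or $\pm1$. If all $a_i$ are equal, $B$ is $\emptyset$ or $\Omega$. Otherwise some $a_i\ge1$. Since $q\ge2$, we have $a_i+a_j\le1$ for every $j\neq i$. Hence $a$ is the $i$th unit vector and $B=\Omega_i$.

Now take an $(n,s)$-cover of $\Omega$ by proper subfamilies, with $n<m$. By (5),

$$\sum_j\tau^*(B_j)\ge sm/q. \tag{6}$$

Suppose equality holds. Then every nonempty $B_j$ is some $\Omega_i$, and every $\omega$ is covered exactly $s$ times. If $\Omega_i$ occurs $c_i$ times, then $c(\omega)=s$ for all $\omega$. So the $c_i$ are equal and positive, contrary to $n<m$. Thus (6) is strict.

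There are finitely many such covers. We can therefore raise the value at $\Omega$ to $m/q+\delta$, for a small $\delta>0$, and still respect them all. Call the modified function $\nu$. It respects all other covers with $n<m$ as well. For $B\ne\Omega$, only the right side of (4) can have grown. For $B=\Omega$, each $B_j=\Omega$ can be cancelled from both sides, reducing $s$ by one, until $s=0$ or only proper subfamilies remain.

Lemma 1 now gives a point with $y=0$ and $\bar x([m])=m/(m/q+\delta)<q$. □

The next lemma is the source of the exponent $\theta$. Note that $0<\theta\le1$ and $2^\theta-1=1/(w-1)$. Let $\tau(B)$ be the least size of a subset of $[m]$ that meets every member of $B$.

**Lemma 2** *The function $\tau^\theta$ respects every $(n,s)$-cover with $s\le w-1$ or $s=n$.*

Proof: If $s=n$, then $B\subseteq B_j$ for all $j$, and (4) follows from monotonicity.

Let $s\le w-1$. Put $c_j=\tau(B_j)$, numbered so that $c_1\le\cdots\le c_n$, and let $r=n-s+1$. Since $B\subseteq B_1\cup\cdots\cup B_r$, it suffices to prove

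$$s\,(c_1+\cdots+c_r)^\theta\le c_1^\theta+\cdots+c_n^\theta.$$

This is trivial if $c_r=0$. Otherwise we may scale so that $c_r=1$.

The function $(1+u)^\theta-u^\theta$ is nonincreasing. Comparing its values at $u=1/c$ and $u=1$ gives

$$(1+c)^\theta-1\le\frac{c^\theta}{w-1}\qquad(0\le c\le1).$$

By concavity and this inequality,

$$s\Big(1+\sum_{j<r}c_j\Big)^\theta\le s+s\sum_{j<r}\big((1+c_j)^\theta-1\big)\le s+\sum_{j<r}c_j^\theta .$$

The $s$ numbers $c_r,\ldots,c_n$ are at least 1, so the last expression is at most $\sum_jc_j^\theta$. □

The resulting bound applies even to long rules, provided each tolerates few false antecedents.

**Theorem 2** *Let $\Sigma$ be a splitting of (1) in which every rule has threshold 1, or has length exceeding its threshold by at most $w-2$. Then $P(\Sigma)$ contains a point with $y=0$ and $\bar x([m])=(q+\kappa-1)\kappa^{-\theta}$. In particular,*

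$$\gamma_w(m,k)\ge\frac{q}{q+\kappa-1}\,\kappa^\theta>\frac12\,\kappa^\theta .$$

Proof: Let $\Omega$ consist of the $q$-element subsets of $[q+\kappa-1]\subseteq[m]$. Then $\tau(\Omega)=\kappa$, while $\tau(\Omega_i)$ is 1 for $i\le q+\kappa-1$ and 0 otherwise. Lemmas 1 and 2 with $\nu=\tau^\theta$ give the point. Every rule of length at most $w$ meets the hypothesis, so the bound follows from (3) with $I=[m]$. □

## 4 Splittings with Small Loss

A *circuit* is an acyclic system without fixed variables. It has designated *inputs*, which are not consequents, and an *output*, which is not an antecedent. Positive chaining [8] starts from the true inputs and repeatedly derives the consequent of any rule whose threshold has been reached. A circuit is *$k$-sound* if its output is never derived from fewer than $k$ true inputs.

The *union* of circuits on the same inputs is formed by identifying their outputs. A union of $k$-sound circuits is $k$-sound, and it implies every inequality that one of them implies. We may therefore treat the facets separately. Moreover, only the small ones matter.

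**Lemma 3** *Suppose a $k$-sound circuit with inputs $x_1,\ldots,x_m$ and output $y$ implies (3) whenever $k\le|I|\le k+\kappa-1$. Then it is a splitting of (1) with loss at most $2\gamma$.*

Proof: By soundness, chaining extends every solution of (1) to a solution of the circuit. Conversely, (3) with $|I|=k$ forces $y=1$ when $k$ inputs are true. So the circuit is a splitting.

If $|I|>k+\kappa-1$, then $\kappa=k$. Given a point of the relaxation, let $I'$ consist of the $2k-1$ elements of $I$ with the smallest $\bar x_i$. Then

$$k\bar y\le\gamma\,\bar x(I')\le\gamma\,\frac{2k-1}{|I|}\,\bar x(I),$$

so that $|I|\,\bar y\le2\gamma\,\bar x(I)$. □

To approximate a single facet we use random amplification, in the manner of Valiant [13]. The rule "two out of $w$" roughly squares the probability of a wrong derivation, while it weakens the relaxation only by the factor $w/(w-1)$. Each circuit need only be sound. It does not have to derive $y$ whenever (1) does.

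**Lemma 4** *For $1\le s\le n$ there is an $(n-s+1)$-sound circuit on $n$ inputs, with rules of length at most $w$, that implies*

$$\bar y\le32\,s^{\theta-1}\big(\log_2(en/s)\big)^\theta\,\bar x([n]). \tag{7}$$

*For fixed $w$, the number of its rules is polynomial in $n$.*

Proof: We build a random tree. For a node of level 0, draw $t=\lceil3n/s\rceil\le4n/s$ inputs uniformly and independently. The node is the consequent of the ordinary Horn rule on the inputs drawn. A node of level $j+1$ is the consequent of a rule with threshold 2 whose antecedents are

$$w_j=\min\{w,2^{j+1}\}$$

independently built nodes of level $j$.

Fix a set of $s$ false inputs, the others being true. Let $\delta_j$ be the probability that a node of level $j$ is derived. Then

$$\delta_0=(1-s/n)^t\le e^{-3}<2^{-4},\qquad \delta_{j+1}\le\binom{w_j}{2}\delta_j^2\le2^{2j+1}\delta_j^2 .$$

By induction, $\delta_j\le2^{-2^j-2j-3}$.

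Put $H=s\log_2(en/s)>1$ and $h=\lceil\log_2H\rceil$, and let the output $y$ be a node of level $h$. Since $\binom ns\le2^H$, we have $\binom ns\delta_h<1$. So some tree fails to derive $y$ for every choice of the $s$ false inputs. As chaining is monotone, this tree is $(n-s+1)$-sound.

By (2), a node $z$ of level $j+1$ with antecedents $z_i$ satisfies $\bar z\le\sum_i\bar z_i/(w_j-1)$. The tree therefore implies an inequality $\bar y\le\sum_ia_i\bar x_i$ with $a\ge0$ and

$$\sum_ia_i\le t\prod_{j<h}\frac{w_j}{w_j-1}\le t\,2^{\theta h}\prod_{j\ge1}(1-2^{-j})^{-1}\le\frac{4n}{s}\cdot2H^\theta\cdot4 .$$

Take the union of the $n$ trees obtained by shifting the inputs cyclically. The average of their inequalities gives (7).

The union has $O(ntw^h)$ rules, and $w^h\le(2H)^{\log_2w}$ with $H\le n\log_2e$. □

Together with Theorem 2, these lemmas give our main estimate.

**Theorem 3** *For all $w\ge2$ and $1\le k\le m$,*

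$$\frac12\,\kappa^\theta<\gamma_w(m,k)\le64\Big(\kappa\log_2\frac{2ek}{\kappa}\Big)^\theta .$$

*In particular, $k^\theta/2<\gamma_w(m,k)\le160\,k^\theta$ when $k\le(m+1)/2$.*

Proof: For each $I$ with $k\le|I|\le k+\kappa-1$, apply Lemma 4 to the inputs in $I$, with $n=|I|<2k$ and $s=n-k+1\le\kappa$. Each of these circuits is $k$-sound. The function $s\log_2(2ek/s)$ increases for $s\le 2k$, so their union satisfies the hypothesis of Lemma 3 with $\gamma=32(\kappa\log_2(2ek/\kappa))^\theta$. If $k\le(m+1)/2$, then $\kappa=k$, and $64\log_2(2e)<160$. □

The constants do not depend on $w$, and $\theta$ is of order $1/w$. Hence for $k\le(m+1)/2$ the least loss stays bounded exactly when $(\log k)/w$ does.

## 5 Splittings of Polynomial Size

The splitting just constructed has a separate circuit for each of exponentially many sets $I$. In this section we let the sets share circuits.

Fix $w$ and $0<\epsilon\le\theta$. All rules will have length at most $w$, and all polynomial bounds may depend on $w$ and $\epsilon$. Put

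$$\eta=\epsilon/2,\qquad\beta=1+\eta-\theta,$$

so that $0<\beta<1$. For a set $V$ of inputs and $1\le s\le n$, a *$(V,n,s)$-circuit with constant $K$* is an $(n-s+1)$-sound circuit on $V$ whose output $y$ satisfies

$$\bar y\le K\,n^\eta s^{-\beta}\,\bar x(I) \tag{8}$$

on the relaxation, for every $I\subseteq V$ with $|I|\ge n$. For example, the rules $x_i\Rightarrow y$ for $i\in V$ form a $(V,1,1)$-circuit with constant 1.

The next lemma combines circuits on disjoint blocks of inputs. Its cost does not depend on the number of blocks.

**Lemma 5** *There is a number $L\ge1$, depending only on $\eta$, with the following property. Let $V_1,\ldots,V_b$ be disjoint sets of inputs. Let $n=n_1+\cdots+n_b$ with $1\le n_i\le2n/b$, and let $1\le s\le n$. Suppose $(V_i,n_i,u)$-circuits with constant $K$ are given for all $i$ and all $u\le n_i$. By adding a number of rules polynomial in $b$, one obtains an $(n-s+1)$-sound circuit that implies (8), with $LK$ in place of $K$, for every $I$ such that $|I\cap V_i|\ge n_i$ for all $i$.*

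Proof: Let $v_{i,u}$ be the outputs of the given circuits. Let $p$ range over the powers of two $1,2,4,\ldots$ not exceeding $b$, and put

$$j=\lfloor\log_2(b/p)\rfloor,\qquad u_p=\Big\lceil\frac{s}{2p(j+1)^2}\Big\rceil .$$

Different $p$ have different $j$. If at least $p$ indices $i$ have $n_i\ge u_p$, apply Lemma 4 to the corresponding variables $v_{i,u_p}$, with $p$ in place of $s$. Call the output $g_p$. It is not derived if $p$ of these variables are not derived. Let $y$ be the consequent of the ordinary Horn rule whose antecedents are all the $g_p$ so defined.

To prove soundness, suppose at most $n-s$ inputs are true. Let $\Delta_i$ be $n_i$ minus the number of true inputs in $V_i$, and let $\Delta_{(p)}$ be the $p$th largest of these integers. Then

$$s\le\sum_i\Delta_i\le\sum_pp\,\max\{\Delta_{(p)},0\}.$$

Since $\sum_{j\ge0}1/(2(j+1)^2)<1$, some $p$ has $\Delta_{(p)}\ge u_p$. Thus there are $p$ blocks with $n_i\ge u_p$ that contain at most $n_i-u_p$ true inputs. Their variables $v_{i,u_p}$ are not derived. So $g_p$ is defined and is not derived, and neither is $y$.

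Now let $I$ be as in the statement. Adding the inequalities (8) of the blocks that feed $g_p$ gives

$$\sum_i\bar v_{i,u_p}\le K(2n/b)^\eta u_p^{-\beta}\,\bar x(I)\le4K(j+1)^2(n/b)^\eta(p/s)^\beta\,\bar x(I).$$

We have $\log_2(eb/p)\le3(j+1)$ and $\theta-1+\beta=\eta$. Hence (7) yields

$$\bar g_p\le384\,(j+1)^3(p/b)^\eta\,K\,n^\eta s^{-\beta}\,\bar x(I).$$

Finally, $p/b\le2^{-j}$ and $\bar y\le\sum_p\bar g_p$. So we may take $L=384\sum_{j\ge0}(j+1)^32^{-j\eta}$. □

It remains to divide every $I$ evenly, using polynomially many partitions and few applications of Lemma 5. Families of partitions with this purpose are familiar from color-coding [2] and splitters [12]. Fix an integer $b_0\ge2$ with $b_0^{\eta/2}\ge L$, and put

$$\ell=\max\{b_0,\lceil\ln2m\rceil\}.$$

**Lemma 6** *For $V\subseteq[m]$ and $1\le s\le n\le m$ there is a $(V,n,s)$-circuit with constant $L^2\max\{1,n/\ell\}^{\eta/2}$ and a number of rules polynomial in $m$.*

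Proof: Let $h\ge0$ be least such that $n\le\ell b_0^h$. We obtain the constant $L^{h+1}$, which suffices by the choice of $b_0$. Order $V$. By induction on $n$, we build one circuit for every interval $J$ of $V$ and every pair $n,s$.

Suppose $n\le\ell$. Assign the elements of $J$ independently and uniformly to $n$ blocks. A given $n$-element set has one element in each block with probability $n!/n^n\ge e^{-n}$. There are at most $m^n$ such sets, so some family of $\lfloor e^nn\ln m\rfloor+1$ partitions serves them all. This number is polynomial in $m$. Apply Lemma 5 to each partition, with $n_i=1$ and $K=1$, and take the union.

Suppose $n>\ell$. Write $n$ as a sum of $b_0$ integers $n_i$, each equal to $\lfloor n/b_0\rfloor$ or $\lceil n/b_0\rceil$. Then $1\le n_i\le2n/b_0$ and $n_i\le\ell b_0^{h-1}$. Every $n$-element subset of $J$ is divided into parts of these sizes by some partition of $J$ into $b_0$ intervals. There are at most $m^{b_0}$ such partitions. Apply Lemma 5 to each, using the circuits already built, and take the union.

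Circuits already built are shared, not copied. There are at most $m^4$ triples $(J,n,s)$, and each adds polynomially many rules. □

Used alone, Lemma 6 loses an extra power of $n$. One further partition replaces this by a power of $n/s$, which is large only for facets where $s^\theta$ leaves room to spare.

**Theorem 4** *Fix $w\ge2$ and $\epsilon>0$. Every rule (1) has an acyclic splitting into polynomially many rules of length at most $w$, with loss $O(\kappa^\theta(k/\kappa)^\epsilon)$. For $k\le(m+1)/2$ this loss is $O(k^\theta)$, which is optimal up to a factor depending only on $w$.*

Proof: We may assume $\epsilon\le\theta$. Fix $1\le s\le\kappa$, and put $n=k+s-1$ and $\rho=n/s$. We construct an $([m],n,s)$-circuit of polynomial size with constant $4L^3\rho^\eta$. If $n\le16\rho^2\ell$, Lemma 6 already provides one.

Otherwise put $b=\lfloor n/(8\rho^2\ell)\rfloor$ and $\mu=n/b$, so that $8\rho^2\ell\le\mu\le16\rho^2\ell$. Let

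$$n_0=\Big\lceil\Big(1-\frac1{2\rho}\Big)\mu\Big\rceil .$$

Assign the inputs independently and uniformly to $b$ blocks, and fix an $n$-element set $I$. By the Chernoff bound, a given block receives fewer than $n_0$ elements of $I$ with probability at most $e^{-\mu/(8\rho^2)}\le1/(2m)$. So with probability at least $1/2$, every block receives at least $n_0$ of them. There are at most $2^m$ sets $I$, and hence some family of $m+1$ partitions serves them all.

Put $n'=bn_0$. The existence of such a partition shows that $n'\le n$, and so $n_0\le\mu$. The definition of $n_0$ gives $n'\ge n-s/2$. Thus $s'=s-(n-n')$ is an integer with $s'\ge s/2$ and $n'-s'+1=k$.

For each block $V_i$ and each $u\le n_0$, Lemma 6 provides a $(V_i,n_0,u)$-circuit with constant

$$L^2(16\rho^2)^{\eta/2}\le2L^2\rho^\eta .$$

Apply Lemma 5 with parameters $n',s'$ to each of the $m+1$ partitions, and take the union. Since $(n')^\eta(s')^{-\beta}\le2n^\eta s^{-\beta}$, this is the required circuit.

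By (8), for every $I$ with $|I|=n$ the circuit implies

$$s\,\bar y\le4L^3\,s^\theta(n/s)^\epsilon\,\bar x(I)\le4L^3\,\kappa^\theta(2k/\kappa)^\epsilon\,\bar x(I).$$

The second inequality uses $n<2k$, $s\le\kappa$ and $\epsilon\le\theta$. Take the union over $s=1,\ldots,\kappa$ and apply Lemma 3. For the last assertion, take $\epsilon=\theta$ and compare with Theorem 2. □

## 6 Rules Taken in Pairs

The lower bounds depend on taking the convex hull of one rule at a time. Consider the pair

$$(a,b)_2\Rightarrow u,\qquad(a,b)_1\Rightarrow v. \tag{9}$$

Its 0-1 solutions satisfy

$$u+v\ge a+b, \tag{10}$$

but the two separate hulls admit $a=b=v=\frac12$, $u=0$. Supplying this one inequality is enough to remove the loss. The construction is the sorting network encoding of [6], and the use of such networks in extended formulations is due to Goemans [7].

Take a sorting network with inputs $x_1,\ldots,x_m$ and outputs $o_1\ge\cdots\ge o_m$. There is one with $O(m\log m)$ comparators [1]. Replace each comparator by the pair (9), where $u$ is its smaller output and $v$ its larger. Add the rules $o_j\Rightarrow y$ for $j=k,\ldots,m$.

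**Theorem 5** *This system is a splitting of (1). If (10) is added for each comparator, its relaxation projects onto the convex hull of (1).*

Proof: Chaining sorts the input values, so it derives $y$ exactly when at least $k$ inputs are true. Hence the system is a splitting. Since (10) is valid, the projection contains the convex hull.

Conversely, take a point of the strengthened relaxation and put $\phi(z)=\min\{\bar z,\bar y\}$. Every comparator satisfies

$$\phi(u)+\phi(v)\le\phi(a)+\phi(b).$$

If $\bar a,\bar b\le\bar y$, this follows from (10). If instead, say, $\bar a>\bar y$, then $\phi(u)\le\phi(a)$, and $\phi(v)\le\phi(b)$ because $\bar v\le\bar b$. Therefore

$$\sum_i\phi(x_i)\ge\sum_j\phi(o_j)\ge q\,\bar y .$$

The terms with $i\notin I$ contribute at most $(m-|I|)\bar y$ to the left side, and (2) follows. □

## 7 Future Work

Theorem 3 determines the loss to within a constant factor whenever $k/m$ is bounded away from 1. When $q=m-k+1$ is much smaller than $m$, the two bounds differ by a factor of order $(\log(m/q))^\theta$, and we have not closed this gap.

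Theorem 4 is an existence result that uses random choices, and the degree of its polynomial grows with $w$. An explicit construction of practical size would be useful. We also do not know whether a bounded loss can be achieved with polynomially many rules of length $O(\log m)$.

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3 (1983) 1-19.

[2] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 42 (1995) 844-856.

[3] E. Balas, A. Bockmayr, N. Pisaruk and L. Wolsey. On unions and dominants of polytopes. *Mathematical Programming*, 99 (2004) 223-239.

[4] K. Bangachev and S.M. Weinberg. $q$-Partitioning valuations: Exploring the space between subadditive and fractionally subadditive valuations. arXiv:2304.01451, 2023.

[5] S.S. Dey, M. Molinaro and Q. Wang. How good are sparse cutting-planes? arXiv:1405.1789, 2014.

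[6] N. Eén and N. Sörensson. Translating pseudo-Boolean constraints into SAT. *Journal on Satisfiability, Boolean Modeling and Computation*, 2 (2006) 1-26.

[7] M.X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153 (2015) 5-11.

[8] J.N. Hooker and H. Yan. Horn cardinality rules. Report EDRC 70-07-92, Carnegie Mellon University, 1992.

[9] S. Jukna and H. Seiwert. Approximation limitations of pure dynamic programming. arXiv:2012.12831, 2020.

[10] A. Krapivin, B. Przybocki and B. Subercaseaux. Near-optimal encodings of cardinality constraints. arXiv:2603.28954, 2026.

[11] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13 (1975) 383-390.

[12] M. Naor, L.J. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. *Proceedings of the 36th IEEE Symposium on Foundations of Computer Science* (1995) 182-191.

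[13] L.G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5 (1984) 363-366.

[14] H. Yan and J.N. Hooker. Tight representation of logical constraints as cardinality rules. *Mathematical Programming*, 85 (1999) 363-377.
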